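# Differentially Private Posterior Sampling with Subpolynomially Many Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo (HMC) is valued for how well it scales with the dimension $d$, but its differentially private version, DP-HMC, deteriorates quickly as $d$ grows. Langevin algorithms tolerate the noise that privacy requires, but need polynomially many steps. Recent samplers need only $d^{o(1)}$ gradients, but assume that these are exact. We prove that both advantages are available at once. Suppose that the target has a $\beta$-smooth potential and log-Sobolev constant $\alpha$, and that every gradient is perturbed by $\mathcal N(0,\sigma_g^2I)$ noise. We give a sampler that uses $(\beta+\sigma_g^2)/\alpha$ gradients, up to a subpolynomial factor. It yields a private posterior sampler whose privacy cost and number of gradient evaluations are both optimal up to subpolynomial factors. The privacy guarantee covers all intermediate values and does not depend on convergence. We also prove that the acceptance test of DP-HMC, when it is exact, loses a factor of $d$ in privacy cost.

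## 1 Introduction

Differential privacy (DP) [9] limits what an analysis can reveal about any one record. A convenient way to make Bayesian inference private is to access the data only through clipped sums with added Gaussian noise. Privacy then follows from composition, whether or not the inference converges. In this paper, we show that posterior sampling in this model need not lose any power of the dimension, either in privacy or in the number of gradient evaluations.

The question comes from Räisä, Koskela and Honkela [20]. They combined noisy leapfrog steps with the penalty acceptance test [3, 25] to bring the efficiency of HMC to private inference. They proved that the resulting DP-HMC algorithm converges, but found that its acceptance rate falls rapidly with the dimension, and they identified this as a major limitation.

Other samplers resolve only part of the problem. In Langevin algorithms, the noise of the dynamics doubles as the privacy noise [2, 24], but the known bounds on the number of steps are polynomial in $d$ [10, 11, 23]. Ganesh et al. [11] ask whether this gap to private optimisation can be closed. The stochastic gradient sampler of Chen et al. [4] pays for the total variance $d\sigma_g^2$ of the noise. With exact gradients, OpenAI [18] recently showed that $d^{o(1)}$ evaluations suffice for well-conditioned log-concave targets, and Guo et al. [13] extended this to log-Sobolev targets. A sampler using exact gradients can inherit privacy from the posterior itself [12, 24]. That argument requires the convergence assumptions to hold for every dataset, and requires all intermediate values to stay secret.

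Our main result, Theorem 3.7, is a sampler that reaches total variation error $\zeta$ with

$$N\le C_\gamma\Big(\kappa+\frac{\sigma_g^2}{\alpha}\Big)\Big(\frac{\kappa(d+R)}{\zeta}\Big)^{\gamma}$$

noisy gradients, for any $\gamma>0$. Here $\kappa=\beta/\alpha$, and $R$ bounds the initial Kullback–Leibler divergence. The bound is essentially unchanged by noise of variance $\sigma_g^2=\beta$, although such noise is at least as large as a typical gradient. Theorem 3.8 gives the resulting privacy bound, and Section 4 gives matching lower bounds.

The construction owes its outline to [18], which builds on the smoothed Picard HMC of [5]. From [18] we take:

- recursive estimation of smoothed gradients with Gaussian error;
- centring by a flow with a Gaussian momentum;
- the tensor bound in Lemma 2.5;
- removal of the smoothing by repeated halving.

Our contribution is to make such a recursion work when no gradient is ever known accurately. This rests on a new centring identity, a discretisation whose noise tolerance does not depend on the smoothing radius, and a recursion in which accuracy improves much faster than noise accumulates. The proof does not assume the results of [13, 18].

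## 2 Background

Section 2.1 fixes the privacy accounting, Section 2.2 states the assumptions on the target, and Section 2.3 collects estimates for smoothed potentials.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The quadratic Wasserstein distance $W_2$ between random vectors means the distance between their laws. The letter $\xi$, with or without decorations, denotes a fresh standard Gaussian vector.

### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in S)\le e^\epsilon\Pr(\mathcal M(X')\in S)+\delta$ for all measurable $S$ and all datasets $X,X'$ that differ in one row.

The sensitivity of a query is the largest Euclidean distance between its values on two such datasets. The Gaussian mechanism releases the query plus $\sigma\xi$.

**Theorem 2.2** ([8, 21]). An adaptive composition of Gaussian mechanisms with fixed sensitivity bounds $\Delta_i$ and variances $\sigma_i^2$ is $(\epsilon,\delta_\mu(\epsilon))$-DP for every $\epsilon\ge0$, where

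$$\delta_\mu(\epsilon)=\frac12\operatorname{erfc}\Big(\frac{\epsilon-\mu}{2\sqrt\mu}\Big)-\frac{e^\epsilon}2\operatorname{erfc}\Big(\frac{\epsilon+\mu}{2\sqrt\mu}\Big),\qquad \mu=\sum_i\frac{\Delta_i^2}{2\sigma_i^2}.$$

We say that any mechanism with this guarantee has *privacy cost* $\mu$.

We consider posteriors $\pi\propto e^{-U}$ on $\mathbb R^d$ with $U(\theta)=f_0(\theta)+\sum_{x\in X}f(x,\theta)$, where $f_0$ does not depend on the data. The only query we use is

$$\nabla f_0(\theta)+\sum_{x\in X}\operatorname{clip}_b\big(\nabla_\theta f(x,\theta)\big)+\sigma_g\xi,\qquad \operatorname{clip}_b(v)=v\min\{1,b/|v|\}.\tag{1}$$

This is a Gaussian mechanism with sensitivity at most $2b$. If $|\nabla_\theta f|\le b$, it equals $\nabla U(\theta)+\sigma_g\xi$, which we call a *noisy gradient* of variance $\sigma_g^2$.

### 2.2 The Proximal Sampler

**Assumption 2.3.** The gradient $\nabla U$ is $\beta$-Lipschitz. For some $0<\alpha\le\beta$, the target satisfies the log-Sobolev inequality

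$$\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\mathbb E_\nu\Big|\nabla\ln\frac{d\nu}{d\pi}\Big|^2\quad\text{for all }\nu.$$

We can sample from an initial distribution $\pi_0$ with $\mathrm{KL}(\pi_0\|\pi)\le R$.

The target need not be log-concave. If $U$ is $\alpha$-strongly convex with minimiser $\theta^*$, the log-Sobolev inequality holds [1], and $\pi_0=\mathcal N(\theta_0,I/\beta)$ gives $R=\frac d2\ln\kappa+\frac\beta2|\theta_0-\theta^*|^2$.

Changing variables to $\sqrt\beta\,\theta$ replaces $(\alpha,\beta,\sigma_g^2)$ by $(1/\kappa,1,\sigma_g^2/\beta)$. **We take $\beta=1$ throughout the construction and in the appendices.**

One iteration of the proximal sampler [14] with step size $t$ moves from $\theta$ to $y=\theta+\sqrt t\,\xi$. It then draws the next iterate from the density proportional to $\exp(-U(\cdot)-|\cdot-y|^2/(2t))$.

**Theorem 2.4** ([6, Theorem 3]). Under Assumption 2.3, the law $\pi_k$ of the $k$th iterate satisfies $\mathrm{KL}(\pi_k\|\pi)\le R(1+\alpha t)^{-2k}$.

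We also use two standard inequalities. The first is $W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu\|\pi)/\alpha$ [19]. The second is $\mathbb E_\pi|\nabla U|^2\le d$, which follows by integration by parts.

### 2.3 Smoothed Potentials

For $0\le t'<t\le1/100$, define

$$U_t(\theta)=-\ln\mathbb E\,e^{-U(\theta+\sqrt t\xi)},\qquad g_t=\nabla U_t,$$

$$Q_{t,t'}(\theta,dy)=e^{U_t(\theta)-U_{t'}(y)}\,\mathcal N(dy;\theta,(t-t')I),$$

with $U_0=U$. The semigroup property of Gaussian convolution shows that the $Q_{t,t'}$ are Markov kernels and that $Q_{t,t'}Q_{t',t''}=Q_{t,t''}$. The proximal sampler needs draws from $Q_{t,0}$. Differentiation under the expectation and the heat equation give

$$g_t(\theta)=\int\nabla U(y)\,Q_{t,0}(\theta,dy),\qquad \partial_tU_t=\tfrac12\Delta U_t-\tfrac12|g_t|^2.\tag{2}$$

Dividing the slots of a tensor into two nonempty groups turns it into a matrix. Its *split norm* is the largest operator norm obtained in this way. We measure errors against the 1-Lipschitz function

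$$D(\theta)=\sqrt d+|\nabla U(\theta)|.$$

**Lemma 2.5.** For $j\ge2$, the split norm of $\nabla^jU_t$ is at most $C_jt^{1-j/2}$, where $C_j$ depends only on $j$. Moreover, $g_t$ is 2-Lipschitz.

**Lemma 2.6.** If $y\sim Q_{t,t'}(\theta,\cdot)$, then $\|y-\theta\|_2\le2\sqrt{t-t'}\,D(\theta)$ and $\|D(y)\|_2\le2D(\theta)$. Also, $|g_t-\nabla U|\le2\sqrt t\,D$ and $|g_t|\le2D$.

Both lemmas are proved in Appendix A.

## 3 DP-Flow

Our sampler, DP-Flow, is built from routines that turn a Gaussian-noised copy of a point $\theta$ into a Gaussian-noised copy of $g_t(\theta)$. Such routines can be nested, because the output noise of one becomes part of the input noise that the next one expects. Only departures from Gaussianity count as error.

### 3.1 An Exact Centring Identity

If $\theta'\sim Q_{t,t'}(\theta,\cdot)$, then $g_{t'}(\theta')$ estimates $g_t(\theta)$ with a non-Gaussian error. We first construct a correction that makes the error exactly Gaussian.

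Fix $\theta$ and $t\le1/100$, and put $r=\sqrt t$. For $\rho\in[0,1/2]$ and $z\in\mathbb R^d$, let $G$ and $K$ be the gradient and Hessian of $U_{t(1-\rho^2)}$ at $\theta+r\rho z$. Add a momentum $p\in\mathbb R^d$, write $w=(z,p)$, and set

$$V=\tfrac12|z|^2+U_{t(1-\rho^2)}(\theta+r\rho z),\qquad \Pi_\rho(dw)\propto e^{-V-|p|^2/2}\,dw.$$

The normalising constant does not depend on $\rho$, and $\Pi_0$ is the standard Gaussian distribution. Under $\Pi_\rho$, the point $\theta+r\rho z$ has law $Q_{t,t(1-\rho^2)}(\theta,\cdot)$.

Write $\partial_i=\partial/\partial z_i$. Its adjoint in $L^2(\Pi_\rho)$ is $\partial_i^*=-\partial_i+z_i+r\rho G_i$. For a tensor field $T$, put $\nabla^*T=\sum_i\partial_i^*T_{\cdots i}$. We use three vector fields on $(\rho,w)$, written as differential operators:

$$P=\partial_\rho-rG\cdot\nabla_z,\qquad A=p\cdot\nabla_z-\nabla_zV\cdot\nabla_p,\qquad B=-Kp\cdot\nabla_z+(\nabla^*K)\cdot\nabla_p.$$

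The field $P$ is a probability flow [22], $A$ generates Hamiltonian dynamics, and $B$ is a skew-symmetric drift of the kind studied in [16].

**Lemma 3.1.** For any constant $c$, the flows of $A$, $cB$ and $P+cB$ exist as long as $\rho\in[0,1/2]$. If $w(0)\sim\Pi_{\rho(0)}$, then $w(u)\sim\Pi_{\rho(u)}$. Furthermore,

$$PG=r\nabla^*K,\qquad AG=r\rho Kp,\qquad BG=-r\rho K^2p.\tag{3}$$

The proof is a computation, given in Appendix B.

**Corollary 3.2.** Let $\sigma>0$ and $0<h\le1/2$. Let $(z_u,p_u)$ follow $P+(r/\sigma)B$, started at $\rho=0$ from a standard Gaussian vector. Put

$$t'=t(1-h^2),\qquad\theta'=\theta+rhz_h,\qquad Y=\sigma p_0-\frac r\sigma\int_0^h(BG)(u,z_u,p_u)\,du.$$

Then $\theta'\sim Q_{t,t'}(\theta,\cdot)$, the vector $p_h$ is standard Gaussian, and

$$g_{t'}(\theta')+Y=g_t(\theta)+\sigma p_h.\tag{4}$$

*Proof.* The laws follow from $(z_h,p_h)\sim\Pi_h$. Along the flow, (3) gives

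$$\frac d{du}(\sigma p-G)=r\nabla^*K-PG-\frac r\sigma BG=-\frac r\sigma BG.$$

Integrate this, noting that $G=g_t(\theta)$ at $u=0$ and $G=g_{t'}(\theta')$ at $u=h$. ∎

To discretise the flows, we need to know that repeated differentiation along them costs no further powers of $d$.

**Lemma 3.3.** Let $j\ge1$, $L_1,\dots,L_j\in\{P,A,B\}$ and $f\in\{z,p,G/r\}$. For all $\rho\in[0,1/2]$,

$$\|L_1\cdots L_jf\|_{L^2(\Pi_\rho)}\le C_jD(\theta),$$

where $C_j$ depends only on $j$.

This lemma is also proved in Appendix B.

### 3.2 Discretisation

Fix an order $m\ge3$, a step $h\le1/4$, and numbers $s,\lambda\in(0,1]$. Put

$$\sigma=s/\lambda,\qquad\omega=r/s,\qquad\psi_\rho(z)=G/s,$$

and assume that $\omega\le h^2$. In this subsection, $C$ denotes constants that depend only on $m$, and $D=D(\theta)$.

**Definition 3.4.** A *formula* is a finite expression

$$E(z,p)=c_zz+c_pp+\sum_ic_i\,\psi_{\rho_i}(E_i(z,p)),$$

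where the coefficients are scalars, the sum may be empty, and the $E_i$ are formulas. The displayed occurrences of $\psi$ are called *outer*. The formula is *pure* if $c_z=c_p=0$. It is *admissible* if it contains at most $C$ occurrences of $\psi$, and it and all its subformulas satisfy

$$|c_z|,|c_p|\le C,\qquad|c_i|\le Ch^{-2},\qquad\rho_i\in[h/m,2h].$$

Up to a change of $C$, admissibility is preserved by substitution and by linear combinations with bounded coefficients. By Lemma 2.5, $\psi_\rho$ is $\omega$-Lipschitz. Since $\omega\le h^2$, admissible formulas are $C$-Lipschitz.

**Lemma 3.5.** There are pure admissible formulas $E$ and $F$, whose shapes and coefficients do not depend on $U$ or $\theta$, such that in Corollary 3.2,

$$\|z_h-z_0-E(z_0,p_0)\|_2+\|Y-\sigma p_0-\lambda sF(z_0,p_0)\|_2\le Ch^{m-2}D.$$

*Proof.* We use Picard iteration with polynomial collocation, as in [5, 15, 18]. Let $l_1,\dots,l_m$ be the Lagrange basis for the nodes $u_j=jh/m$, $1\le j\le m$. On $[0,h]$ we have $|l_j|\le C$ and $|l_j'|\le C/h$.

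Suppose that the $m$th derivative of a random curve has $L^2$ norm at most $CD$ at every time. By Taylor's theorem and Minkowski's inequality, its interpolant has $L^2$ error at most $Ch^mD$. The derivative of the interpolant has $L^2$ error at most $Ch^{m-1}D$.

*The general step.* Let $L$ be one of $P$, $A$, $\omega B$ and $P+\lambda\omega B$. Run its flow $(\rho(u),w(u))$ from $w\sim\Pi_{\rho(0)}$. Suppose that, for each $i$, a pair $v_i$ of admissible formulas approximates the velocity $Lw$ at $\rho(u_i)$ with error at most $eD$ in $L^2(\Pi_{\rho(u_i)})$. Define

$$w_j^0=w,\qquad w_j^{k+1}=w+\sum_i\Big(\int_0^{u_j}l_i\Big)v_i(w_i^k),\qquad e_k=\max_j\|w_j^k-w(u_j)\|_2.$$

By Lemmas 3.1 and 3.3, the time derivatives of $w(u)$ of orders $1$ to $m+1$ have $L^2$ norm at most $CD$. The $v_i$ are Lipschitz, and $w(u_i)\sim\Pi_{\rho(u_i)}$. Therefore

$$e_0\le ChD,\qquad e_{k+1}\le Ch(e_k+eD+h^mD).$$

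The admissible formulas $\hat w_j=(\hat z_j,\hat p_j)=w_j^m$ thus have error at most $Ch(h^m+e)D$.

Lemma 3.3 also bounds the time derivatives of $\psi=\omega G/r$. It follows that

$$\Big\|L\psi-\sum_jl_j'(0)\,\psi_{\rho(u_j)}(\hat z_j)\Big\|_{L^2(\Pi_{\rho(0)})}\le C(h^{m-1}+e)D.\tag{5}$$

The sum is a pure admissible formula whose outer coefficients are at most $C/h$. We apply this general step three times.

*First*, take $L=P$ and $L=A$, with $\rho(0)\in[h/m,h]$. Their velocities are $(-rs\psi_\rho(z),0)$ and $(p,-z-r\rho s\psi_\rho(z))$. These are already admissible formulas, so $e=0$. By (3), the velocity of $\omega B$ equals

$$(-A\psi/\rho,\;P\psi).$$

Hence (5) approximates it by pure admissible formulas with error $Ch^{m-2}D$.

*Second*, take $L=\omega B$, with $\rho(0)\in[h/m,h]$. Now (5) gives a pure admissible formula $F_\rho$ for $\omega B\psi$ at $\rho=\rho(0)$, with error $Ch^{m-2}D$.

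*Third*, take $L=P+\lambda\omega B=P+(r/\sigma)B$, with $\rho(0)=0$. The approximate velocities are pure, so $E=\hat z_m-z$ is pure, and it has the required accuracy. Since $(r/\sigma)BG=\lambda s\cdot\omega B\psi$, we set

$$F=-\sum_j\Big(\int_0^hl_j\Big)F_{u_j}(\hat w_j).$$

Lemma 3.3 bounds the quadrature error by $Ch^{m+1}D$. The errors in $F_{u_j}$ and $\hat w_j$ contribute at most $Ch^{m-2}D$. ∎

### 3.3 Evaluation with Noisy Gradients

The scaling in Lemma 3.5 is what allows noise. A gradient used to displace a point is multiplied by $\omega=r/s$, so its noise shrinks in proportion to the smoothing radius $r$. A gradient added to $Y$ is multiplied by $\lambda$, which does not involve $r$. The same noise level can therefore be used at every radius.

Fix an integer $q\ge24$ and let $m=q^3$. From now on, $C$ depends only on $q$, and $1/h$ is an integer that is sufficiently large in terms of $q$. For integer *levels* $-q<k\le q^2$, put

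$$t_*=h^{4q^2},\qquad\tau_k=h^{q^2-k},\qquad\eta_k=h^{qk/2}.$$

Each level increases the noise $\tau_k$ by a factor $1/h$, and multiplies the error $\eta_k$ by $h^{q/2}$.

**Proposition 3.6.** For each level $k$ there is a number $a_k\in[h/C,h]$ with the following property. For every $t\in(0,t_*]$, there is a randomised routine $\Gamma_{k,t}:\mathbb R^d\to\mathbb R^d$ such that:

1. It accesses $U$ only through a fixed number of noisy gradients of variance 1. This number is at most $h^{-3q^2-4\max\{k,0\}}$.
2. It is 3-Lipschitz when all its randomness, including the gradient noise, is held fixed.
3. For every $\theta$,
$$W_2\big(\Gamma_{k,t}(\theta+a_k\sqrt t\,\xi),\;g_t(\theta)+\tau_k\xi'\big)\le\eta_kD(\theta).$$
4. If $k\ge1$, it also returns an auxiliary point. On the input in item 3, this point is within $\eta_kD(\theta)$ of $Q_{t,0}(\theta,\cdot)$ in $W_2$.

*Proof.* For $k\le0$, let $a_k=h$, and average $\tau_k^{-2}\le h^{-3q^2}$ noisy gradients at the input. This routine is 1-Lipschitz. By Lemma 2.6, its error is at most $3\sqrt t\,D(\theta)\le\eta_kD(\theta)$.

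Let $k\ge1$, and suppose that the lower levels have been constructed with nonincreasing $a_j$. We use Lemma 3.5 with

$$\sigma=h^2\tau_k,\qquad\lambda=h^{q-5},\qquad s=\lambda\sigma=h^{-3}\tau_{k-q}.$$

For every $t\le t_*$, these choices give

$$\omega\le h^{q^2-q},\qquad\omega\tau_{k-q}=rh^3.\tag{6}$$

*Splitting the input.* A single observation $\theta+a\xi$ can be turned into independent observations $\theta+b_i\xi_i$ whenever $\sum_ia^2/b_i^2\le1$. To do so, add to it jointly Gaussian vectors with covariance $(\operatorname{diag}(b_i^2)-a^2\mathbf 1\mathbf 1^T)\otimes I$. This matrix is positive semidefinite by the Cauchy–Schwarz inequality.

Let $\ell=\ell(q)$ bound the total number of occurrences of $\psi$ in $E$ and $F$. Put $a'=a_{k-1}/C_1$ for a large constant $C_1=C_1(q)$, and put $a_k=a'/\sqrt{\ell+1}$. Split the input $\theta+a_kr\xi$ into

$$\bar\theta=\theta+hrz\qquad\text{and}\qquad\ell\text{ copies }\;\theta+a'r\xi_i.$$

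Draw a standard Gaussian $p$. The routine knows $\bar\theta$, $p$ and the copies, but it knows neither $\theta$ nor the standard Gaussian vector $z$. The pair $(z,p)$ plays the role of $(z_0,p_0)$ in Corollary 3.2.

*One step.* An occurrence $\psi_\rho(c_zz+c_pp+\sum_ic_i\psi_{\rho_i}(E_i))$ has the value $g_{t(1-\rho^2)}(y)/s$, where

$$y=\Big(1-\frac{c_z\rho}h\Big)\theta+\frac{c_z\rho}h\bar\theta+r\rho c_pp+\omega\rho\sum_ic_i\,g_{t(1-\rho_i^2)}(y_i).\tag{7}$$

Here the $y_i$ are the corresponding points of its children. Assign level $k'=k-1$ to the outer occurrences in $F$. Assign level $k'=k-q$ to every other occurrence in $E$ and $F$.

Evaluate the occurrences from the inside out, each with fresh randomness, as follows. In (7), replace $\theta$ by an unused copy and each gradient by the output of the corresponding child. Top up the noise to variance $a_{k'}^2t(1-\rho^2)$, and apply $\Gamma_{k',t(1-\rho^2)}$.

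To *top up* means to add independent centred Gaussian noise until the nominal variance has the stated value. The nominal variance counts each copy as having variance $a'^2t$, and each output of level $j$ as having variance $\tau_j^2$. By (6), the nominal variance before topping up is at most $Ca'^2t+Ch^4t$. This is below $a_{k'}^2t/2$ when $C_1$ is large and $h$ is small, so the operation is possible.

Let $\hat g_i^E,\hat g_i^F$ be the outputs of the outer occurrences of $E$ and $F$, and let $c_i^E,c_i^F$ be their coefficients. The step returns

$$\tilde\theta'=\bar\theta+\omega h\sum_ic_i^E\hat g_i^E,\qquad\tilde Y=\sigma p+\lambda\sum_ic_i^F\hat g_i^F,$$

topped up to variances $a_k^2t'$ and $\sigma^2$, respectively. This is possible because the nominal variances are at most $Ch^4t$ and $Ch^{2q-16}\sigma^2$.

*Error of one step.* Condition on $(z,p)$, so that all the points (7) are deterministic. Let $\bar D$ be the largest value of $D$ at these points. Lemma 2.6 gives

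$$|y-\theta|\le Crh(|z|+|p|)+C\omega h^{-1}\bar D.$$

Hence $\bar D\le2(D(\theta)+|z|+|p|)$, and so $\|\bar D\|_2\le6D(\theta)$.

We claim that the output of each occurrence is, conditionally, within

$$(\eta_{k'}+C\omega h^{-1}\eta_{k-q})\bar D\tag{8}$$

of $g_{t(1-\rho^2)}(y)+\tau_{k'}\xi$ in $W_2$. For $k'=k-q$, this bound is at most $2\eta_{k-q}\bar D$.

We prove the claim from the inside out. The outputs of the children, the unused copy and the top-up noise are conditionally independent. Couple each child's output with its Gaussian ideal. The input to $\Gamma_{k',t(1-\rho^2)}$ is then within $C\omega h^{-1}\eta_{k-q}\bar D$ of $y+a_{k'}\sqrt{t(1-\rho^2)}\,\xi$. Items 2 and 3 at level $k'$ now give (8).

Apply the same coupling to the outer occurrences, average over $(z,p)$, and use Lemma 3.5. With $\theta'$ and $Y$ as in Corollary 3.2, we obtain

$$W_2\big((\tilde\theta',\tilde Y),\;(\theta'+a_k\sqrt{t'}\xi',\,Y+\sigma\xi'')\big)\le C\big(\lambda h^{-2}\eta_{k-1}+\omega h^{-1}\eta_{k-q}+h^{m-2}\big)D(\theta).$$

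After division by $\eta_k$, the three terms in parentheses are at most $h^{q/2-7}$, $h^{q^2/2-q-1}$ and $h^{q^3/2-2}$. Since $q\ge24$, the error of one step is at most

$$Ch^5\eta_kD(\theta).\tag{9}$$

*The routine.* Perform $J=h^{-3}$ steps, at the variances $t_j=t(1-h^2)^j$ for $0\le j<J$. Each step takes the preceding $\tilde\theta'$ as its input. The last $\tilde\theta'$ is the auxiliary point. Average $\sigma^{-2}$ noisy gradients at this point, and add the $J$ vectors $\tilde Y$. Finally, add independent Gaussian noise of variance $\tau_k^2-(2J+1)\sigma^2\ge0$, and return the sum.

The number of noisy gradients is at most

$$J\ell\,h^{-3q^2-4(k-1)}+\sigma^{-2}\le h^{-3q^2-4k},$$

which proves item 1.

*Lipschitz bound.* Shift the input of a step by $v$. Then $\bar\theta$ and all the copies shift by $v$, and their two coefficients in (7) sum to one. By induction from the inside out, the input of each occurrence moves by at most $2|v|$, and its output by at most $6|v|$.

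Thus $\tilde\theta'$ is $(1+C\omega/h)$-Lipschitz, and $\tilde Y$ is $C\lambda h^{-2}$-Lipschitz. Over at most $J$ steps, the current point is 2-Lipschitz. The sum of the $\tilde Y$ has Lipschitz constant at most $CJ\lambda h^{-2}\le1$. This proves item 2. The same bounds hold for the part of the routine that follows any given step.

*Total error.* Replace the steps by their ideal versions, one at a time, starting with the first. When step $j$ is replaced, its input is $\theta_j+a_k\sqrt{t_j}\,\xi$. Here $\theta_0=\theta$, $\theta_j\sim Q_{t,t_j}(\theta,\cdot)$, and $\xi$ is independent of $\theta_j$ and the earlier corrections. By (9), the Lipschitz bound and Lemma 2.6, each replacement changes the two final outputs by at most $Ch^5\eta_kD(\theta)$ in $W_2$.

Next, replace the final gradient average by $g_{t_J}(\theta_J)+\sigma\xi$, and the auxiliary point by a draw from $Q_{t_J,0}(\theta_J,\cdot)$. By Lemma 2.6, each of these changes costs at most

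$$6\sqrt{t_J}\,D(\theta)\le6e^{-1/(2h)}D(\theta).$$

The auxiliary point now has law $Q_{t,0}(\theta,\cdot)$. For the main output, (4) telescopes to

$$\sum_{j<J}Y_j+g_{t_J}(\theta_J)=g_t(\theta)+\sigma\sum_{j<J}p_h^{(j)}.$$

Each $p_h^{(j)}$ is standard Gaussian conditionally on the earlier steps, so these vectors are independent. Including the remaining independent noise, the ideal output has law $\mathcal N(g_t(\theta),\tau_k^2I)$.

For either output, the total error is at most $(Ch^2\eta_k+6e^{-1/(2h)})D(\theta)\le\eta_kD(\theta)$. This proves items 3 and 4. The number of levels depends only on $q$, so $a_k\ge h/C$, and one threshold for $h$ serves all levels. ∎

### 3.4 Convergence and Privacy

Let $\operatorname{Draw}(y,t)$ be the auxiliary point returned by $\Gamma_{q^2,t}(y+a_{q^2}\sqrt t\,\xi)$. It uses at most $h^{-7q^2}$ noisy gradients. Its law is within $\eta D(y)$ of $Q_{t,0}(y,\cdot)$ in $W_2$, where $\eta=h^{q^3/2}$.

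For a target accuracy $\zeta\in(0,1/2]$, put

$$M=\frac{\kappa(d+R)}\zeta,\qquad\frac1h=\big\lceil C_2M^{40/q^3}\big\rceil,\qquad k_1=\Big\lceil\frac{2\kappa\ln M}{t_*}\Big\rceil,\qquad k_2=\Big\lceil\log_2\frac{t_*}\eta\Big\rceil,$$

where $C_2=C_2(q)$ is sufficiently large.

> **Algorithm 1: DP-Flow**
>
> 1. Draw $\theta\sim\pi_0$.
> 2. Repeat $k_1$ times:
>    - Set $t\leftarrow t_*$ and $y\leftarrow\theta+\sqrt t\,\xi$.
>    - Repeat $k_2$ times: set $y\leftarrow\frac12\big(y+\operatorname{Draw}(y,t)+\sqrt t\,\xi\big)$, and then $t\leftarrow t/2$.
>    - Set $\theta\leftarrow y+\sqrt t\,\xi$.
> 3. Return $\theta$.

We state the results for general $\beta$.

**Theorem 3.7.** For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, for which the following holds. Under Assumption 2.3, Algorithm 1 with $q=\max\{24,\lceil480/\gamma\rceil\}$ returns a sample within total variation distance $\zeta$ of $\pi$. It accesses $U$ only through a fixed number

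$$N\le C_\gamma\Big(\kappa+\frac{\sigma_g^2}\alpha\Big)M^\gamma$$

of noisy gradients of variance $\sigma_g^2$.

*Proof.* Rescale so that $\beta=1$. Define an ideal algorithm by replacing both $\operatorname{Draw}(y,t)$ and the last update of each round by exact draws from $Q_{t,0}(y,\cdot)$.

*The ideal algorithm.* Let $\theta\sim Q_{t,0}(y,\cdot)$ and $y'=\frac12(y+\theta+\sqrt t\,\xi)$. Completing the square shows that $\theta$, given $y'$, has law $Q_{t/2,0}(y',\cdot)$. By induction, each ideal round is one iteration of the proximal sampler with step size $t_*$.

By Theorem 2.4, the final divergence is at most $Re^{-k_1t_*/\kappa}\le R/M^2\le\zeta^2/4$. By Pinsker's inequality, the ideal output is within $\zeta/2$ of $\pi$.

*Moments.* Every ideal iterate $\theta$ has divergence at most $R$. The two inequalities after Theorem 2.4 give

$$\mathbb ED(\theta)\le2\sqrt d+\sqrt{2\kappa R}\le3\sqrt M.$$

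Given an intermediate state $(y,t)$, the output $\theta$ of the same round has law $Q_{t,0}(y,\cdot)$. Lemma 2.6 then gives $D(y)\le\mathbb E[D(\theta)\mid y]+D(y)/5$. Thus $\mathbb ED(y)\le6\sqrt M$ throughout the ideal algorithm.

*Comparison.* The distributions $\mathcal N(v,tI)$ and $\mathcal N(v',tI)$ are within $|v-v'|/(2\sqrt t)$ in total variation. In every halving update, $t>\eta$. The actual and ideal updates therefore differ by at most $\sqrt\eta\,D(y)$.

In the last update of a round, $t\le\eta$. The law $Q_{t,0}(y,\cdot)$ is $1/(2t)$-strongly log-concave, so its log-Sobolev inequality gives

$$\mathrm{KL}\big(\mathcal N(y,tI)\,\|\,Q_{t,0}(y,\cdot)\big)\le t\,\mathbb E|\nabla U(y+\sqrt t\,\xi)|^2\le tD(y)^2.$$

This update also has total variation error at most $\sqrt\eta\,D(y)$.

Couple the two algorithms until they first disagree. The probability of disagreement is at most the sum of the one-step errors, averaged under the ideal algorithm. Our choice of $h$ gives

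$$M\le h^{-q^3/40},\qquad k_1\le\kappa h^{-4q^2-1},\qquad k_2+1\le h^{-1}.$$

Since $\kappa\le M$ and $\zeta\ge1/M$, the probability of disagreement is at most

$$6M^{3/2}h^{q^3/4-4q^2-2}\le6\zeta\,h^{3q^3/16-4q^2-2}\le\zeta/2.$$

*Cost.* The number of noisy gradients of variance 1 is at most

$$k_1k_2h^{-7q^2}\le\kappa h^{-12q^2}\le C\kappa M^{480/q}.$$

Each is obtained by averaging at most $1+\sigma_g^2/\beta$ of the given noisy gradients and topping up the noise. ∎

Apart from drawing the initial point and Gaussian vectors, the algorithm only forms linear combinations. It performs $O_\gamma(d)$ arithmetic operations per noisy gradient.

**Theorem 3.8.** Fix $\alpha,\beta,R,\zeta,b$ and $\pi_0$ independently of the data. Run Algorithm 1 with the query (1) and $\sigma_g^2=\beta$. It makes at most $2C_\gamma\kappa M^\gamma$ queries.

1. With no assumption on the model or the data, the entire transcript has privacy cost
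$$\mu\le4C_\gamma\,\frac{b^2}\alpha\,M^\gamma.$$
2. For every dataset such that Assumption 2.3 holds and all rows satisfy $|\nabla_\theta f(x,\cdot)|\le b$, the output is within total variation distance $\zeta$ of the posterior.

*Proof.* The algorithm is well defined for arbitrary query answers, and the number $N$ of queries does not depend on them. Theorem 2.2 gives $\mu=N(2b)^2/(2\beta)$. The bound on $N$ and the accuracy follow from Theorem 3.7. ∎

## 4 Comparisons

### 4.1 Lower Bounds

Consider the Gaussian model

$$f_0(\theta)=\tfrac\alpha2|\theta|^2,\qquad f(x,\theta)=-\langle x,\theta\rangle,\qquad|x|\le b.\tag{10}$$

Its posterior is $\mathcal N(\sum_{x\in X}x/\alpha,\,I/\alpha)$. This is the usual posterior for a Gaussian mean, with $\alpha$ equal to the number of rows $n$ plus the prior precision. A standard two-point argument gives the following bound.

**Proposition 4.1.** Let $b^2\le\alpha$ and $n\ge\lceil\sqrt\alpha/b\rceil$. Suppose that a mechanism has privacy cost $\mu$ and, on every dataset, samples the posterior of (10) with total variation error at most $1/10$. Then $\mu\ge b^2/(6\alpha)$.

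*Proof.* Let $v$ be a unit vector, and change $k=\lceil\sqrt\alpha/b\rceil\le2\sqrt\alpha/b$ rows from $bv$ to $-bv$. The posterior mean moves by at least two standard deviations. The two posteriors are then more than $0.68$ apart in total variation, so the outputs are more than $0.48$ apart.

Changing one row moves the output by at most $\delta_\mu(0)=\operatorname{erf}(\sqrt\mu/2)\le0.57\sqrt\mu$. Hence $0.57k\sqrt\mu\ge0.48$, which gives the claim. ∎

The privacy cost in Theorem 3.8 is therefore optimal among all mechanisms, up to a factor $O_\gamma(M^\gamma)$.

The same is true of the query bound in Theorem 3.7. Any sampler using $N$ noisy gradients has privacy cost $2b^2N/\sigma_g^2$ on (10), so it needs $N\ge\sigma_g^2/(12\alpha)$. Zhou and Suzuki [26] show that log-Sobolev targets need $\Omega(\kappa)$ queries at accuracy $1/10$ when $d\gtrsim\log^2\kappa$, even with exact gradients. They also prove a lower bound of $\exp(\Omega(\log^{1/3}d))$ at $\kappa=2$. The factor $M^\gamma$ in the query bound thus cannot be made polylogarithmic.

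### 4.2 The Dimension Dependence of DP-HMC

DP-HMC [20] accepts a proposal $(\theta',p')$ with probability

$$\min\{1,\exp(\Delta H+\sigma_l\xi-\sigma_l^2/2)\},\qquad\sigma_l=2\tau_lb_l|\theta-\theta'|.$$

Here $\Delta H$ is the decrease in the Hamiltonian, $\xi$ is scalar, $b_l$ is the clip bound for log-likelihood ratios, and $\tau_l$ is a noise parameter. The privacy cost charged for $k$ iterations satisfies $\mu\ge k/(2\tau_l^2)$.

**Proposition 4.2.** Run DP-HMC with fixed parameters from $\theta_0\sim\pi$, and suppose that no log-likelihood ratio is clipped. Then

$$\mathbb E|\theta_k-\theta_0|^2\le\frac{3\mu}{2b_l^2}.$$

*Proof.* The proposal kernel is reversible with respect to Lebesgue measure [20, Corollary 3.2]. At stationarity, this gives $\mathbb Ee^{\Delta H}=1$, and so $\mathbb Ee^{\Delta H/2}\le1$.

Since $\min\{1,e^v\}\le e^{v/2}$, a given proposal is accepted with probability at most $e^{\Delta H/2-\sigma_l^2/8}$. Therefore

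$$\mathbb E|\theta_1-\theta_0|^2\le\sup_{v\ge0}v\,e^{-\tau_l^2b_l^2v/2}=\frac2{e\tau_l^2b_l^2}.$$

The penalty test satisfies detailed balance, so integrating out the momentum gives a reversible chain on $\theta$. The spectral theorem and the inequality $1-v^k\le k(1-v)$ on $[-1,1]$ give

$$\mathbb E|\theta_k-\theta_0|^2\le k\,\mathbb E|\theta_1-\theta_0|^2\le\frac{4\mu}{eb_l^2}.\qquad∎$$

The same proof applies to the penalty algorithm of [25] with a symmetric proposal.

In the model (10), ruling out clipping requires $b_l\ge b$. Independent posterior draws are at mean squared distance $2d/\alpha$. To reach half of that, DP-HMC must spend $\mu\ge2db^2/(3\alpha)$, whatever its step size, trajectory length and mass matrix. This accounts for a deterioration of the kind observed in [20].

The table summarises the dependence on $d$ at fixed $\kappa$ and $\zeta$, with $R$ polynomial in $d$.

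| Algorithm | Gradient evaluations | Cost $\mu$ in units of $b^2/\alpha$ |
|---|---|---|
| DP-HMC without ratio clipping [20] | any number | $\Omega(d)$ per effective sample |
| Full-batch Langevin [23, 24] | $\tilde O(d)$ | $\tilde O(1)$ |
| Sampler of [4], run on (1) | $\tilde O(\sqrt d)$ | $\tilde O(d)$ |
| Samplers of [13, 18] | $d^{o(1)}$ | exact gradients assumed |
| DP-Flow | $d^{o(1)}$ | $d^{o(1)}$ |

## 5 Discussion

**Limitations.** The result determines exponents and does not give a practical algorithm, since $C_\gamma$ is extremely large. Unlike DP-HMC, the sampler does not leave the posterior exactly invariant, and its cost grows as $\zeta^{-\gamma}$ with the accuracy. Its privacy overhead is subpolynomial, whereas that of Langevin algorithms is logarithmic. The accuracy guarantee assumes that clipping is inactive. It also needs exactly Gaussian noise of known variance, which excludes subsampling and leaves open the floating-point issues raised in [17, 20].

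**Future research.** The main remaining question is whether a polylogarithmic privacy overhead is compatible with $d^{o(1)}$ gradients. It would also be useful to improve the dependence on $\kappa$ for strongly log-concave posteriors, and to allow discrete Gaussian noise [7]. A low-order version of the identity (4) may be useful in practical samplers.

## 6 Conclusion

We constructed a posterior sampler that sees the data only through Gaussian-noised gradients, and proved that its privacy cost and gradient complexity are simultaneously optimal up to subpolynomial factors. The factor of $d$ that DP-HMC loses in its acceptance test can therefore be avoided within the same privacy accounting.

## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] A. Bertazzi, T. Johnston, G. O. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150, 2025.

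[3] D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 110:9812–9820, 1999.

[4] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[5] F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.

[6] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

[7] C. L. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020.

[8] J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84:3–37, 2022.

[9] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[10] A. Ganesh and K. Talwar. Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. arXiv:2010.14658, 2020.

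[11] A. Ganesh, A. Thakurta and J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585, 2022.

[12] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. In *COLT*, 2022.

[13] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

[14] Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

[15] Y. T. Lee, Z. Song and S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.

[16] Y.-A. Ma, T. Chen and E. B. Fox. A complete recipe for stochastic gradient MCMC. In *NeurIPS*, 2015.

[17] I. Mironov. On significance of the least significant bits for differential privacy. In *CCS*, 2012.

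[18] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[19] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

[20] O. Räisä, A. Koskela and A. Honkela. Differentially private Hamiltonian Monte Carlo. arXiv:2106.09376, 2021.

[21] D. M. Sommer, S. Meiser and E. Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. *PoPETs*, 2019(2):245–269, 2019.

[22] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

[23] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *NeurIPS*, 2019.

[24] Y.-X. Wang, S. E. Fienberg and A. J. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.

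[25] S. Yıldırım and B. Ermiş. Exact MCMC with differentially private moves. *Statistics and Computing*, 29:947–963, 2019.

[26] H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Estimates for Smoothed Potentials

The following argument is the all-split cumulant bound of [18], which we include for completeness.

*Proof of Lemma 2.5.* Let $y\sim Q_{t,0}(\theta,\cdot)$. This law is $1/(2t)$-strongly log-concave, so it satisfies a Poincaré inequality with constant $2t$. Shifting $\theta$ by $v$ tilts the law by $e^{\langle v,y\rangle/t}$. By (2),

$$\nabla^jU_t(\theta)=t^{1-j}\operatorname{cum}(\nabla U(y),y,\dots,y),\tag{11}$$

where the joint cumulant has $j$ arguments. For $j=2$, the Poincaré and Cauchy–Schwarz inequalities bound the operator norm of (11) by 2.

The vector $Z=(y,\nabla U(y))/(2\sqrt t)$ satisfies a Poincaré inequality with constant 1. The cumulant in (11) is $(2\sqrt t)^j$ times a block of the $j$th cumulant tensor of $Z$. It suffices to bound the split norm of that tensor in terms of $j$ alone.

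Let $\Lambda(u)=\ln\mathbb Ee^{\langle u,Z\rangle}$. Define the symmetric Appell tensors $\Phi_i$ by

$$e^{\langle u,Z\rangle-\Lambda(u)}=\sum_{i\ge0}\langle\Phi_i(Z),u^{\otimes i}\rangle.$$

For $i\ge1$, we have $\mathbb E\Phi_i=0$. For a symmetric tensor $T$, the derivative of $\langle\Phi_i,T\rangle$ with respect to $Z_l$ is $\langle\Phi_{i-1},T_{\cdots l}\rangle$. Induction with the Poincaré inequality gives $\mathbb E\langle\Phi_i,T\rangle^2\le|T|^2$.

Consequently, for $i,i'\ge1$, the matrix $\Sigma_{ii'}=\mathbb E[\Phi_i\otimes\Phi_{i'}]$ has operator norm at most 1. Moreover, near the origin,

$$\Lambda(u+v)-\Lambda(u)-\Lambda(v)=\ln\Big(1+\sum_{i,i'\ge1}\langle u^{\otimes i},\Sigma_{ii'}v^{\otimes i'}\rangle\Big).$$

Expand the logarithm, and compare the terms of degree $i\ge1$ in $u$ and $j-i\ge1$ in $v$. The corresponding matrix of $\nabla^j\Lambda(0)$ is a linear combination of tensor products of the matrices $\Sigma$, symmetrised within each group of slots. Each such product has operator norm at most 1. The number of terms and their coefficients are bounded in terms of $j$. ∎

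*Proof of Lemma 2.6.* Put $u=t-t'$. Integration by parts and the 2-Lipschitz property of $g_{t'}$ give

$$d=\mathbb E\Big\langle y-\theta,\frac{y-\theta}u+g_{t'}(y)\Big\rangle\ge\frac{\|y-\theta\|_2^2}{2u}-|g_{t'}(\theta)|\,\|y-\theta\|_2.$$

Hence $\|y-\theta\|_2\le\sqrt{2ud}+2u|g_{t'}(\theta)|$.

For $t'=0$, this is at most $2\sqrt t\,D(\theta)$, and (2) then gives the two bounds on $g_t$. For general $t'$, insert $|g_{t'}|\le2D$ and use $u\le1/100$. The bound on $D(y)$ follows because $D$ is 1-Lipschitz. ∎

## B The Flows and Their Regularity

For $j\ge1$, define

$$T_j(\rho,z)=r^{j-2}\,\nabla^jU_{t(1-\rho^2)}(\theta+r\rho z).$$

Then $T_1=G/r$, $T_2=K$ and $\nabla_zT_j=\rho T_{j+1}$. For $j\ge2$, Lemma 2.5 bounds the split norm of $T_j$ by a constant depending only on $j$. Every function below is a polynomial in $\rho,z,p$ and the entries of the $T_j$. It therefore has polynomial growth, which justifies the integrations by parts.

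Differentiate the heat equation in (2) $j$ times. The chain rule gives

$$\partial_\rho T_j=z\cdot T_{j+1}-\rho\operatorname{tr}T_{j+2}+2r\rho\,G\cdot T_{j+1}+t\rho\sum_ST_{|S|+1}\circ T_{j-|S|+1}.$$

Here $S$ ranges over the nonempty proper subsets of the $j$ slots. In each product, the first factor carries the slots in $S$, the second carries the others, and $\circ$ contracts their one remaining index. The trace is over two slots.

Subtracting $rG\cdot\nabla_zT_j=r\rho\,G\cdot T_{j+1}$ yields

$$PT_j=\nabla^*T_{j+1}+t\rho\sum_ST_{|S|+1}\circ T_{j-|S|+1}.\tag{12}$$

*Proof of Lemma 3.1.* The case $j=1$ of (12) is $PG=r\nabla^*K$. The other identities in (3) follow from $\nabla_zG=r\rho K$.

All the velocities are smooth and grow at most linearly in $w$, so the flows exist. It remains to check the continuity equation. A velocity $(v_z,v_p)$, with $\rho$ moving at speed $\dot\rho$, transports the measures $\Pi_\rho$ if

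$$\dot\rho\,\partial_\rho V+\nabla^*v_z+\big(p\cdot v_p-\operatorname{div}_pv_p\big)=0.$$

For $P$, this holds because (2) gives

$$\partial_\rho V=rz\cdot G+t\rho|G|^2-t\rho\operatorname{tr}K=r\nabla^*G.$$

For $A$, the left side is $\nabla_zV\cdot p-p\cdot\nabla_zV=0$. For $B$, the symmetry of $K$ makes it $-(\nabla^*K)\cdot p+p\cdot\nabla^*K=0$. The equation is linear in the field, so it also holds for $cB$ and $P+cB$. ∎

*Proof of Lemma 3.3.* For a tensor field $f(\rho,z,p)$, put

$$\|f\|_{(k)}^2=\sum_{i=0}^k\mathbb E_{\Pi_\rho}|\nabla_w^if|^2.$$

Call the following operators on tensor fields *elementary*:

- permutations of slots;
- the gradients $\nabla_z$ and $\nabla_p$, which add a slot;
- their adjoints $\nabla_z^*=\nabla^*$ and $\nabla_p^*$, which remove a slot;
- for $i,j\ge1$, the operator $\mathsf T_{i,j}$, which contracts $i$ slots of $f$ with $T_{i+j}$ and leaves $j$ new slots.

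A *word* is a finite sum of compositions of elementary operators, with coefficients that are polynomials in $r$ and $\rho$. The form of every word below is independent of $d$, $U$ and $\theta$. We omit slot permutations from the notation.

*Step 1: every elementary operator $O$ satisfies $\|Of\|_{(k)}\le C\|f\|_{(k+1)}$, where $C$ depends only on $k$ and the type of $O$.*

This is immediate for permutations and gradients. For $\mathsf T_{i,j}$, it follows from the split norm bound and

$$\nabla_z\mathsf T_{i,j}f=\mathsf T_{i,j}\nabla_zf+\rho\,\mathsf T_{i,j+1}f.$$

For $\nabla_z^*$, we have

$$\nabla_z\nabla_z^*f=\nabla_z^*\nabla_zf+(I+t\rho^2K)f.$$

Pairing this identity with $f$ and integrating by parts gives $\mathbb E|\nabla_z^*f|^2\le\mathbb E|\nabla_zf|^2+2\mathbb E|f|^2$. Iterating the identity gives the higher norms. The operator $\nabla_p$ commutes with both $\mathsf T_{i,j}$ and $\nabla_z^*$. The argument for $\nabla_p^*$ is the same, with $I$ in place of $I+t\rho^2K$.

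*Step 2: the commutator of $P$ with a word is a word.*

It suffices to check the elementary operators. The operator $P$ commutes with permutations, $\nabla_p$ and $\nabla_p^*$. Using $P(z+r\rho G)=t\rho\nabla^*K$, we find

$$[P,\partial_i]f=t\rho\sum_lK_{il}\partial_lf,\qquad[P,\partial_i^*]f=t\rho\sum_l\partial_l^*(K_{il}f).$$

Thus the commutators with $\nabla_z$ and $\nabla_z^*$ are words.

The commutator $[P,\mathsf T_{i,j}]$ is contraction with $PT_{i+j}$, which is given by (12). Since $(\partial_l^*T)f=\partial_l^*(Tf)+T\partial_lf$, the first term of (12) contributes

$$\nabla_z^*\mathsf T_{i,j+1}+\mathsf T_{i+1,j}\nabla_z.$$

In each remaining term, call a free slot an input if it is contracted with $f$, and an output otherwise. Both kinds occur, and each of the two factors has a free slot. We can therefore order the factors so that the first has an input and the second has an output.

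Apply the first factor with the joining index as an extra output. Then apply the second with that index as an extra input. Each application has at least one input and one output, so each is elementary.

*Step 3: conclusion.*

Let $\mathcal F$ consist of the finite sums of words applied to $z$, $p$ and $G$. These three fields have $\|\cdot\|_{(k)}\le C_kD(\theta)$. For their values, this follows from Lemma 2.6. For the derivatives of $G$, it follows because $|T_j|$ is at most $\sqrt d$ times its split norm when $j\ge2$. By Step 1, each field in $\mathcal F$ has $L^2(\Pi_\rho)$ norm at most $D(\theta)$ times a constant that depends only on its form.

The set $\mathcal F$ is closed under $A$ and $B$, because both are words:

$$A=\nabla_p^*\nabla_z-\nabla_z^*\nabla_p,\qquad B=\nabla_z^*\mathsf T_{1,1}\nabla_p-\nabla_p^*\mathsf T_{1,1}\nabla_z.$$

It contains $\nabla^*K=\nabla_z^*\mathsf T_{1,1}\nabla_zz$. It is closed under $P$ by Step 2, since $Pz=-rG$, $Pp=0$ and $PG=r\nabla^*K$.

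Finally, by (3), the operators $P$, $A$ and $B$ map $G/r$ to $\nabla^*K$, $\rho Kp$ and $-\rho K^2p$. All three belong to $\mathcal F$. Every field $L_1\cdots L_jf$ in the statement therefore lies in $\mathcal F$, and for each $j$ only finitely many forms occur. ∎
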